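# Critical level statistics of Lévy matrices in the Cizeau–Bouchaud scaling limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider real symmetric $N\times N$ matrices with independent, identically distributed, symmetric and infinitely divisible entries. The entries have no Gaussian part, and their Lévy measure has density $|t|^{-1-\mu}$ for large $|t|$, where $1<\mu<3$. This includes the $\mu$-stable Lévy matrices with $1<\mu<2$. We prove that the eigenvalues near $uN^{2/(1+\mu)}$, inside the power law tail of the spectrum, converge to a stationary point process of density $u^{-1-\mu}$. We identify this process as a limit of Rosenzweig–Porter spectra and show that its number variance is asymptotically Poissonian. When the entries have no atoms, its levels nevertheless repel at short distances.

## I. Introduction

The local eigenvalue correlations of a Gaussian random matrix ensemble have a limit as the size $N$ grows, once energies are measured in units of the mean spacing [1]. In this limit the levels repel, and the number variance grows logarithmically. Statistics that combine level repulsion with a linear number variance are called critical. The standard solvable example is the unitary ensemble with a log-squared potential [2,3], described for small $\gamma$ by the kernel
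$$
K^C(\zeta,\eta)=\frac{\gamma}{2\pi}\,\frac{\sin\pi(\zeta-\eta)}{\sinh[\gamma(\zeta-\eta)/2]}.\tag{1}
$$

Another way to leave the Gaussian class is to give the entries a power law tail $|t|^{-1-\mu}$, as in the Lévy matrices of Cizeau and Bouchaud (CB) [4]. The eigenvalue density then has the same tail, which is probed by the CB scaling
$$
N\to\infty,\qquad u=x/N^{\alpha}\ \text{fixed}.\tag{2}
$$
Muttalib and Ismail [5] found that under (2) the log-squared ensemble has density proportional to $1/u$ and, after unfolding, the kernel (1). They noted that the correlations of Lévy matrices themselves were unknown. They also left open whether their scheme has any $N\to\infty$ limit for other powers. Related invariant models were later studied in [6]. We take up the question of the limit for the Lévy matrices.

The known limits for these matrices are not critical. Take entries of order one and $\mu<2$. The bulk of the spectrum lies at $\alpha=1/\mu$ [7,8]. For $1<\mu<2$ its statistics at nonzero energies are those of the Gaussian orthogonal ensemble [9], and for $\mu<1$ a mobility edge on this scale is studied in [10]. The extreme eigenvalues lie at $\alpha=2/\mu$ and form a Poisson process [11].

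There is a distinguished exponent in between. An entry of size $x$ creates an eigenvalue near $x$ carried by two sites. Such levels have density $N^2x^{-1-\mu}$, and they are coupled by ordinary entries of order one. Spacing and coupling are therefore comparable at
$$
\alpha=\frac{2}{1+\mu},\tag{3}
$$
which lies beyond the bulk exactly when $1<\mu<3$. This is the criterion for the transition in the Rosenzweig–Porter model [12]. For complex Gaussian couplings the two-level function at that transition is known [13], and rigorous results on the model with light-tailed couplings are given in [14,15]. For Lévy couplings the phase diagram was derived nonrigorously in [16,17]. To our knowledge, limiting statistics at the transition have not been shown to exist when the couplings have infinite variance.

The difficulty is that for $\mu<2$ the levels within distance $L$ displace a given level by an amount of order $L^{2/\mu-1}$. These displacements diverge with $L$ and differ from level to level. One therefore cannot obtain the limit by discarding distant levels.

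In the present work we prove that the limit at the exponent (3) exists for the infinitely divisible ensembles defined below, for every $1<\mu<3$. It has a linear number variance and, if the entries have no atoms, level repulsion. The main step shows that the divergent displacements cancel in distribution: a large coupling $t$ contributes $O(|t|^p)$ with $p<\mu$, where perturbation theory gives $O(t^2)$.

We use the ideas of fractional moments [8,18], spectral averaging [19], Lindeberg replacement [20], and following a resolvent along characteristics [14]. The versions needed here are proved below. The theorem is stated in Section IV.

## II. The model

Let $1<\mu<3$, and let $\Pi$ be a symmetric Lévy measure equal to $|t|^{-1-\mu}dt$ outside a bounded set. The entries $H_{jk}$, $j\le k$, of the real symmetric matrix $H$ are independent, with
$$
\mathbb E\,e^{i\theta H_{jk}}=\exp\int(\cos\theta t-1)\,\Pi(dt).\tag{4}
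$$
Each entry is thus the sum of the points, called *jumps*, of a Poisson process with intensity $\Pi$. A pure power with $\mu<2$ gives stable entries. We study the spectrum of $H-E$, where
$$
E/N^{2/(1+\mu)}\to u\in(0,\infty),\qquad \rho=u^{-1-\mu}.
$$

For $t_0>1$ let $\Pi_0$ be the restriction of $\Pi$ to $1/t_0<|t|\le t_0$. The Rosenzweig–Porter matrix $H^{RP}_{n,t_0}$ is $n\times n$ and symmetric, with independent entries. Its diagonal entries are centered Gaussians whose density at zero is $\rho/n$. Each off-diagonal entry is half the sum of four independent variables of the form (4), with $\Pi_0$ in place of $\Pi$.

**Heavy jumps.** Fix $p$ and $T$ by
$$
\tfrac{1+\mu}{2}<p<\min(\mu,2),\qquad T=N^{1/p}.
$$
Both $T/E$ and $NT^{-\mu}$ decay as powers of $N$. Write $H=A+B$, where $A$ contains the jumps of modulus greater than $T$. Regard these jumps as the edges $e$ of a graph, with moduli $a_e$. Call $e$ *active* if $E/2\le a_e\le2E$.

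By first moment bounds and Chebyshev's inequality, the following hold with probability tending to one.

- There are no loops or double edges, and every component has at most $d$ vertices, for a constant $d$.
- There are $O(N^2T^{-\mu})$ edges, of which $(1+o(1))N^2\int_{E/2}^{2E}a^{-1-\mu}da$ are active.
- All but a fraction $o(1)$ of the edges, and of the active edges, are isolated.

From now on we condition on such a graph, on the signs of its edges, and on which edges are active. The $a_e$ are then independent, with densities $\nu_e$ satisfying
$$
\nu_e(a)\le\epsilon_e(E/a)^{1+\mu},\qquad\sum_e\epsilon_e\le C,\qquad\sum_{e\ \text{not isolated}}\epsilon_e\to0.\tag{5}
$$
An isolated active edge $e=\{j,j'\}$ is a *dimer*. Conjugating by a diagonal sign matrix, we make its jump positive. We put $v_e=(\delta_j+\delta_{j'})/\sqrt2$ and $\bar v_e=(\delta_j-\delta_{j'})/\sqrt2$, where $\delta_j$ is a coordinate vector. The $K\asymp E$ dimers share a density $\nu\propto a^{-1-\mu}$ on $[E/2,2E]$, and $K\nu(E)\to\rho$. Let $V$ be the set of their sites.

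We also allow *modified ensembles*. In these, the Lévy measure of $B_{jk}$ for $j<k$ in $V$ is replaced by any symmetric $\Pi'\le\Pi|_{[-T,T]}$. We may add $r1_V$ to $B$, where $|r|\le2\ell$ and $\ell=\ln^2N$, and we may delete a bounded number of dimers. All estimates are uniform in these choices.

For independent symmetric variables $\xi_k$ and vectors $g_k$, Jensen's inequality in the signs gives
$$
\mathbb E\Big\|\sum\xi_kg_k\Big\|^p\le\mathbb E\Big(\sum\xi_k^2\|g_k\|^2\Big)^{p/2}\le\sum\mathbb E|\xi_k|^p\,\|g_k\|^p.\tag{6}
$$
Here $\|\cdot\|$ is the Euclidean norm, and for matrices it will be the Hilbert–Schmidt norm.

Apart from the term $r1_V$, we have $\mathbb E|B_{jk}|^p\le C$ and $\mathbb E e^{|B_{jk}|/T}\le C$. It follows that, with probability $1-O(N^{-100})$,
$$
\|B\|_{\ell^p\to\ell^p},\ \|B\|_{\ell^2\to\ell^2}\le\varepsilon E,\qquad\varepsilon=T\ln^5N/E.\tag{7}
$$
To see this, split the entries into those of modulus at most $s=1$ and those of modulus in $(s/2,s]$, for dyadic $s\le2T\ln^2N$. The piece $B_s$ has at most $n_s=C(Ns^{-p}+\ln N)$ nonzero entries per row, so its $\ell^1$ norm is at most $sn_s$.

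For independent signs and fixed symmetric matrices $X_k$, the operator norm of $\sum\pm X_k$ exceeds $t$ with probability at most $2N\exp(-t^2/2\|\sum X_k^2\|_{\rm op})$ [21]. Hence the $\ell^2$ norm of $B_s$ is at most $Cs\sqrt{n_s\ln N}$. Interpolation bounds both norms in (7) for $B_s$ by $Csn_s^{1/p}\sqrt{\ln N}$, and we sum over $s$.

The bounds (7) persist when $B$ acts on matrices whose rows carry the Euclidean norm, as one sees by multiplying on the right by a Gaussian vector. The event where (7) fails contributes negligibly to all expectations below.

**Resolvents.** By a resolvent we mean $G(z)=(S-z)^{-1}$, where $S$ is a real symmetric operator on a subspace, extended by zero on the complement. Adding a matrix to $S$ means adding its compression to that subspace. By default $S=H-E$, with eigenvalues $\lambda$. We write $G=G(i)$ and
$$
\omega_k=\|G\delta_k\|^2=\operatorname{Im}G_{kk},\qquad\gamma_k=\operatorname{Re}G_{kk},\qquad\gamma_V=\sum_{k\in V}\gamma_k,
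$$
$$
\Omega=\sum_k\omega_k,\qquad\Gamma=\sum_k\|G\delta_k\|^p,\qquad\Lambda=\sum_{j,k}|G_{jk}|^p.
$$
By concavity,
$$
\Omega\le\sum_\lambda|\lambda-i|^{-p}\le\Gamma\le\Lambda.\tag{8}
$$
By interlacing, deleting a site changes $\Omega$ by at most $C$. For $z$ in a compact subset of the upper half plane $\mathbb C_+$, the resolvent identity gives
$$
\|G(z)\delta_k\|^2\asymp\omega_k,\quad|G_{jk}(z)-G_{jk}|\le C\sqrt{\omega_j\omega_k},\quad\|G(z)-\tilde G(z)\|\le C\|G-\tilde G\|,\tag{9}
$$
where $\tilde G$ is any other resolvent.

**Test functionals.** Fix a finite set $Z\subset\mathbb C_+$ containing $i$, and real numbers $\theta_z$ with $\sum\theta_z=\sum\theta_z\operatorname{Re}z=0$. For a function $D$ on $Z$ put
$$
\phi(D)=\prod_{z\in Z}|D(z)|^{i\theta_z},\qquad\Phi(G)=\phi\big(\det(S-\cdot)\big).
$$
The function $\phi$ is multiplicative and equals one on nonzero constants.

Each eigenvalue contributes to $\ln\Phi$ a term $|\lambda-i|^{-2}$ times a Lipschitz function of $(\lambda-i)^{-1}$. The Hoffman–Wielandt inequality therefore gives
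$$
|\Phi(G)-\Phi(\tilde G)|\le C(\|G\|+\|\tilde G\|)\,\|G-\tilde G\|.\tag{10}
$$
The sums $\sum_\lambda\ln|(\lambda-z-i)/(\lambda-z)|$, $z\in\mathbb C_+$, determine a configuration through their singularities. Consequently, if $\sum|\lambda-i|^{-p}$ is tight, convergence of all $\mathbb E\Phi$ implies convergence of the eigenvalue process.

## III. The level correlations

### A. Bounds on the resolvent

**Lemma 1.** *Let $|x|\le E/4$. With $G(x+i)$ in place of $G$, we have $\mathbb E\Lambda\le C$ and $\mathbb E\Gamma^2\le C$. With $G(x+i\eta)$, $\eta\ge1$, we have $\mathbb E\Gamma\le C\eta^{1-p}+o(1)$. Moreover*
$$
\mathbb E\sum_{k\notin V}\omega_k^{p/2}\to0,\qquad\mathbb E\gamma_V^2\le C\ln^2N.\tag{11}
$$

*Proof.* Let $z=x+i\eta$, let $f$ be a matrix with $N$ rows, and put $g=G(z)f$. Write $g_k$ for its rows and $[g]=\sum\|g_k\|^p$.

Let $J$ be a component of the graph, possibly a single site. A prime refers to the matrix with $J$ deleted, and $b$ is the block of $B$ joining the other sites to $J$. The Schur complement formula reads
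$$
g=G'(z)f+Yg_J,\qquad Y=1_J-G'(z)b,\qquad Mg_J=y:=Y^Tf,\tag{12}
$$
where $M=(H-E-z)_{JJ}-b^TG'(z)b$ is symmetric. Also $\|g_J\|\le\|y\|/\eta$. By (6),
$$
\mathbb E_b\|y\|^p\le C\big([f_J]+[G'(z)f]\big),\qquad\mathbb E_b[Y]\le C(1+\Lambda').\tag{13}
$$

Put $\sigma_e=\partial H/\partial a_e$, and call an edge $e$ of $J$ *resonant* if
$$
a_e\operatorname{Tr}g^*\sigma_eg\ge Ed^{-2}\|g_J\|^2>0.
$$
Consider the equation $(E+z)g=Ag+(Bg-f)$ at the site $j\in J$ with the largest $\|g_j\|$, and pair it with $g_j$. Either $\|(Bg-f)_j\|\ge E\|g_j\|/4$, or an edge at $j$ is resonant. Thus
$$
\|g_J\|\le CE^{-1}\|(Bg-f)_J\|\quad\text{if $J$ has no resonant edge}.\tag{14}
$$

We next average over $a_e$ on the resonant event. Resonance at $a_e=a\in[s,2s]$ forces $s\ge cE$. After a unitary change of columns independent of $a$, the matrix $y$ has at most $d$ nonzero columns. One of them, $\mathsf y$, gives a column $\mathsf g$ of $g_J$ with $\mathsf g^*\sigma_e\mathsf g\ge c(E/s)\|g_J\|^2$.

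Suppose that the same column has this property at $\tilde a\in[s,2s]$, with solution $\tilde{\mathsf g}$. The nonzero eigenvalues of $\sigma_e$ are $1$ and $-1$. The reverse Cauchy–Schwarz inequality and the symmetry of $M$ give
$$
|\tilde{\mathsf g}^T\sigma_e\mathsf g|^2\ge(\mathsf g^*\sigma_e\mathsf g)(\tilde{\mathsf g}^*\sigma_e\tilde{\mathsf g}),\qquad(a-\tilde a)\,\tilde{\mathsf g}^T\sigma_e\mathsf g=(\tilde{\mathsf g}-\mathsf g)^T\mathsf y.
$$
Hence the resonant $a\in[s,2s]$ with $\|g_J\|>\theta$ form a set of measure at most $C(s/E)\|y\|/\theta$. Integrating over $\theta\le\|y\|/\eta$ and summing over dyadic $s$ with (5), we obtain
$$
\mathbb E_{a_e}\|g_J\|^p1_{e\ \rm res}\le C\epsilon_e\eta^{1-p}\|y\|^p.\tag{15}
$$
When $f$ is the identity, $\eta\operatorname{Tr}g^*\sigma_eg=\partial_{a_e}\arg\det(H-E-z)$. The determinant has degree at most two in $a_e$, so its argument has total variation at most $2\pi$. In this case we also have
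$$
\mathbb E_{a_e}\|g_J\|^21_{e\ \rm res}\le C\epsilon_e.\tag{16}
$$

Summing (14) over components and absorbing the term $Bg$ by (7) gives
$$
[g]\le CE^{-p}[f]+C\sum_e\|g_J\|^p1_{e\ \rm res},\tag{17}
$$
where $J$ is the component of $e$. These inequalities also hold for every principal submatrix on a union of components. Let $m_1$ and $m_2$ be the maxima of $\mathbb E\Lambda$ and $\mathbb E\Gamma^2$ over these submatrices.

Take $f=\delta_l$ and sum over $l$. Since $NE^{-p}\to0$, equations (13), (15) and (17) yield
$$
m_1\le o(1)+C\eta^{1-p}(1+m_1).
$$
Thus $m_1\le C\eta^{1-p}+o(1)$ once $\eta$ exceeds a constant.

Now take $f$ to be the identity. By (12), $\Gamma\le2\Gamma'+2[Y]\|g_J\|^p$. Multiply (17) by $\Gamma$ and insert this bound in each summand. Use (15) for the first resulting term. For the second, use $\|g_J\|^{2p}\le C\|g_J\|^2$ and (16). With (13) this gives
$$
m_2\le C(1+m_1)+C\eta^{1-p}m_2.
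$$
So $m_2\le C$ for a large constant $\eta$. By (9), the bounds on $\mathbb E\Gamma^2$ and $\mathbb E\Lambda$ extend to every spectral parameter $x+z'$ with $z'$ in a fixed compact subset of $\mathbb C_+$.

For the first part of (11), sum (14) and (15) over the components outside $V$. Edges that are not isolated contribute $o(1)$ by (5). For an isolated inactive edge, the bound in (14) always holds, because $\pm a_e$ are at distance at least $E/2$ from $E$.

Finally, $|\gamma_V|\le\sum_{|\lambda|\le E/4}|\lambda-i|^{-1}+8K/E$. The number of levels in each unit interval of this range is bounded in $L^2$. Minkowski's inequality completes the proof. ∎

### B. Averaging over a dimer

Fix a dimer $e$, and let primes now refer to its deletion. Put $v=v_e$, $h=bv$, $\omega_e=\sum_{j\in e}\omega_j$, and
$$
w(z)=z+h^TG'(z)h,\qquad m=\operatorname{Im}w(i)=1+\|G'h\|^2.
$$
Border $H'-E$ by the single site $v$, with coupling vector $h$ and diagonal entry $x$. The resulting resolvent is
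$$
G[x]=G'+\frac{(v-G'h)(v-G'h)^T}{x-w(i)}.
$$
It satisfies $\Phi(G[x])=\Phi(G')\phi(x-w)$ and $\int\omega_e(G[x])\,dx=\pi$.

We call a function of $G$ *regular* if it is uniformly continuous for $\|\cdot\|$ on each set $\{\Gamma\le R\}$, uniformly in $N$. A sum over $k$ of equicontinuous terms of size $O(\omega_k)$ is regular. Indeed, the terms with $\omega_k\le\delta$ contribute at most $C\delta^{1-p/2}R$, and the number of other terms is bounded.

**Lemma 2.** *Let $F_e$ be regular functions, equivariant under permutations of the dimers, with $|F_e|\le C\omega_e(1+\Omega)$. Then*
$$
\mathbb E\sum_eF_e(G)=\rho\,\mathbb E\int_{\mathbb R}F_e(G[x])\,dx+o(1).
$$

*Proof.* The left side is $K\mathbb EF_e$. Let $\mathcal B$ be the event that (7) holds and $\Gamma'+[Y]\le R$. It does not depend on $a=a_e$, and $\mathbb P(\mathcal B^c)\le C/R+o(1)$ by (13).

By (14) and (7), the nonresonant dimers have total weight $\sum\omega_e\le C\varepsilon^2(1+\Omega)$. For the resonant ones we use (16) and $\Omega\le\Omega'+C$. It follows that $\mathcal B^c$ contributes at most $C\mathbb E(1+\Omega')1_{\mathcal B^c}+o(1)$ to either side. This is small for large $R$, by Lemma 1.

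Fix $R$ and work on $\mathcal B$. In the basis $v,\bar v$,
$$
\operatorname{Re}M=\operatorname{diag}(a-E,-a-E)+O(\varepsilon E),\qquad\operatorname{Im}M=O(1),
$$
with error terms independent of $a$. Hence $M_{11}-M_{12}^2/M_{22}=x(a)-w(i)+o(1)$, where
$$
x(a)=a-E+v^TBv-(\operatorname{Re}M_{12})^2/\operatorname{Re}M_{22}.
$$
This function has derivative $1+o(1)$ and equals $\operatorname{Re}w(i)$ at a point $a=E+o(E)$. Uniformly in $a$,
$$
M^{-1}=\frac{vv^T+o(1)}{x(a)-w(i)}+O(E^{-1}).
$$
Since $G=G'+YM^{-1}Y^T$, we get $\|G-G[x(a)]\|\to0$, and $\Gamma$ is bounded for both resolvents. We also get $\omega_e\le C_R(|x(a)-w(i)|^{-2}+E^{-2})$, which controls the tails of the integral over $a$. Change variables to $x$, use $K\nu\le C$ and $K\nu(E+o(E))\to\rho$, and let $R\to\infty$. ∎

By (12), $\|G-G'\|^2\le\|Y\|^2\omega_e$, and $\mathbb E\omega_e\le C/K$. So the eigenvalue processes $\mathcal N$ of $H-E$ and $\mathcal N'$ of $H'-E$ have the same limits.

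Let $f$ and $\tilde f\ge0$ be continuous with compact support, and write $\mathcal N(f)=\sum f(\lambda)$. Apply Lemma 2 to $F_e=\operatorname{Tr}[1_ef(S)]e^{-\mathcal N(\tilde f)}$ and use (11). This gives
$$
\mathbb E\,\mathcal N(f)e^{-\mathcal N(\tilde f)}=\rho\int f(\lambda)\,\mathbb E\,e^{-\mathcal N^\lambda(\tilde f)}d\lambda+o(1),\tag{18}
$$
where $\mathcal N^\lambda$ is the spectrum of the bordered matrix with $x=w(\lambda)$. Here we changed variables from $x$ to $\lambda$, using $d\lambda/dx=(v^T\psi)^2$ for a normalized eigenvector $\psi$.

We also need approximate invariance under a common shift of all dimers. Let $\partial_k$ be the derivative in the direction $\delta_k\delta_k^T$, and put $\partial_V=\sum_{k\in V}\partial_k$.

**Lemma 3.** *We have $\mathbb E\,\partial_V\Psi=O(N^{-c})$ for $\Psi=\Phi$ and for $\Psi=\Phi\gamma_V$. The same holds for $\Psi=\Phi(G')\Theta_1(w)$, if $\Theta_1$ is a bounded smooth function of $(w(z))_{z\in Z}$ with gradient $O(1/m)$.*

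*Proof.* Let $\chi$ be smooth and supported in $(1/2,2)$, with $0\le\chi\le1$ and $\chi=1$ on $[0.9,1.1]$. Put $U=\sum\chi(a_e/E)\sigma_e$, summed over the dimers. Integration by parts in the $a_e$ expresses $\mathbb E\partial_U\Psi$ as the expectation of $\Psi$ times a sum of $K$ independent centered variables of size $O(1/E)$. Thus
$$
|\mathbb E\partial_U\Psi|\le CE^{-1/2}(\mathbb E|\Psi|^2)^{1/2}.
$$

Let $Q$ be the spectral projection of $A$ outside $(0.9E,1.1E)$. Then $X=1_V-U$ satisfies $X=QXQ$ and $\|X\|_{\rm op}\le2$. The identity $QG(z)=(A-E-z)^{-1}Q(1-BG(z))$ and (7) give
$$
\|QG(z)\|^2\le C\varepsilon^2(1+\Omega),\qquad\|QG'(z)h\|^2\le C\varepsilon^2m.\tag{19}
$$
Since $\sum\theta_z=0$, we have $\partial_X\Phi=i\Phi\sum\theta_z\operatorname{Re}\operatorname{Tr}X(G(z)-G)$. Therefore
$$
|\partial_X\Phi|+|\partial_X\gamma_V|\le C\varepsilon^2(1+\Omega),\qquad|\partial_Xw(z)|\le C\varepsilon^2m.
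$$
Lemma 1 completes the proof. ∎

### C. Removing jumps between dimers

Let $\mathcal K$ be the convex cone of restrictions to $Z$ of holomorphic maps $\mathbb C_+\to\mathbb C_+$. For $w\in\mathbb C_+^Z$ define
$$
\Theta(w)=\text{p.v.}\!\int[\phi(x-w)-1]\,dx,\qquad\Theta_1(w)=\text{p.v.}\!\int\phi(x-w)\operatorname{Re}\frac1{x-w(i)}\,dx,
$$
with principal values taken at infinity. Both functions are smooth and unchanged by adding a real constant to $w$. They are positively homogeneous of degrees one and zero.

By the Schwarz–Pick lemma, the elements of $\mathcal K$ with $w(i)=i$ lie in a compact subset of $\mathbb C_+^Z$. Hence on $\mathcal K$, with $m=\operatorname{Im}w(i)$,
$$
|w-\operatorname{Re}w(i)|\le Cm,\qquad|\nabla^n\Theta|\le Cm^{1-n},\qquad|\nabla^n\Theta_1|\le Cm^{-n}\qquad(n\le2).
$$
In particular $\Theta$ is Lipschitz on $\mathcal K$. For $w,\tilde w,w\pm y\in\mathcal K$ we obtain
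$$
|\Theta(w+\tilde w)-\Theta(w)-\Theta(\tilde w)|\le C\min(m,\tilde m),\tag{20}
$$
$$
|\Theta(w+y)+\Theta(w-y)-2\Theta(w)|\le C\min(|y|,|y|^2/m).\tag{21}
$$
For (20) with $\tilde m\le m$, first subtract $\operatorname{Re}\tilde w(i)$ from $\tilde w$, and then use the Lipschitz bound.

The divergent displacements cancel because of the identity
$$
\int\phi(x-w)\,\Theta\Big(\frac1{x-w}\Big)\,dx=0.\tag{22}
$$
To prove it, put $\varphi(x)=\phi(x-w)$. For real $y\ne0$, multiplicativity gives $\varphi(x)\phi\big(y-\frac1{x-w}\big)=\varphi(x-1/y)$. The integrand in (22) therefore equals
$$
\int_0^\infty[\varphi(x+s)+\varphi(x-s)-2\varphi(x)]\,\frac{ds}{s^2}.
$$
At infinity $\varphi-1$, $\varphi'$ and $\varphi''$ are $O(|x|^{-1})$, $O(|x|^{-2})$ and $O(|x|^{-3})$. So the bracket has $L^1(dx)$ norm $O(\min(s^2,\ln(2+s)))$, and its integral over $x$ is zero. Fubini's theorem gives (22).

**Proposition 4.** *Let the measures $\Pi'$ of two modified ensembles differ by a fixed symmetric measure $\Pi_1\ge0$ of bounded support. Their values of $\mathbb E\Phi$ differ by at most*
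$$
C\int\min(t^2,|t|^p)\,\Pi_1(dt)+o(1),
$$
*where $C$ does not depend on $\Pi_1$.*

*Proof.* For $j\ne k$, adding $t$ to the entries $jk$ and $kj$ multiplies $\Phi$ by $\phi(D_t)$, where
$$
D_t(z)=(1+tG_{jk}(z))^2-t^2G_{jj}(z)G_{kk}(z).\tag{23}
$$
Put $\Delta_{jk}=\Phi\,[\phi(D_t)+\phi(D_{-t})-2]$ and $\Delta_{jj}=0$. Interpolate linearly between the two Lévy measures. The derivative of $\mathbb E\Phi$ along the interpolation is
$$
\frac14\int\mathbb E\sum_{j,k\in V}\Delta_{jk}\,\Pi_1(dt).
$$
By Lemma 3, at a cost $o(1)t^2$ in the integrand, we may replace $\Delta_{jk}$ by
$$
\tilde\Delta_{jk}=\Delta_{jk}+2t^2\big[\partial_j(\Phi\gamma_k)+\partial_k(\Phi\gamma_j)\big].
$$

We have $\phi(D)=1+i\sum\theta_z\operatorname{Re}(D(z)-1)+O(|D-1|^2)$, and $G_{kk}(z)=\gamma_k+O(\omega_k)$ by (9). Expanding (23), the terms $\gamma_k\partial_j\Phi$ and $\gamma_j\partial_k\Phi$ cancel in $\tilde\Delta_{jk}$. What remains satisfies, for $|t|\le t_1$,
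$$
|\tilde\Delta_{jk}|\le C_{t_1}t^2\big(|G_{jk}|^2+\omega_j\omega_k\big).\tag{24}
$$
With Lemma 1, this settles $|t|\le1$. It also permits dominated convergence in $t$ and in the interpolation parameter. It remains to prove, for each fixed $t$, that
$$
\limsup_N\Big|\mathbb E\sum_{j,k\in V}\tilde\Delta_{jk}\Big|\le C|t|^p.
$$

By (24), Lemma 2 applies to $F_e=\sum_{j\in e}\sum_{k\in V}\tilde\Delta_{jk}$. On $G[x]$ we have $\partial_j=\frac12\partial_x$ for $j\in e$. Thus the terms with $k\in e$ are second differences or derivatives in $x$, and they integrate to zero. So does $\partial_j(\Phi\gamma_k)$.

For $k\notin e$, the perturbation replaces $h$ by $h\pm\tau\delta_k$, with $\tau=t/\sqrt2$. It therefore replaces $w$ by
$$
w_\pm=w\pm2\tau(G'h)_k+\tau^2G'_{kk}\in\mathcal K,
$$
where all terms are functions of $z$. Consequently
$$
\int\tilde\Delta_{jk}(G[x])\,dx=\Phi(G')\big[\Theta(w_+)+\Theta(w_-)-2\Theta(w)\big]+t^2\partial_k\big[\Phi(G')\Theta_1(w)\big].
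$$
Summed over $k$, the last term has expectation $o(1)$ by Lemma 3.

Apply (21) at the midpoint of $w_\pm$, and then (20). Since $m\ge1$,
$$
\Theta(w_+)+\Theta(w_-)-2\Theta(w)=t^2\Theta(G'_{kk})+|t|^p\,O\Big(\sum_{z\in Z}|(G'(z)h)_k|^p+m^{1-p/2}(\omega_k')^{p/2}\Big),
$$
with a constant independent of $t$. We have $m^{1-p/2}\le1+\|G'h\|^p$. By (6), the expected sum of the error terms is at most
$$
C|t|^p\,\mathbb E\Big[\sum_{z\in Z}\Lambda'(z)+(1+\Gamma')\Gamma'\Big]\le C|t|^p.
$$

The remaining term is $t^2\,\mathbb E\,\Phi(G')\sum_k\Theta(G'_{kk})$. Since $|\Theta(G'_{kk})|\le C\omega_k'$, we may apply Lemma 2 once more, now to the ensemble without $e$. The resulting integral is a multiple of (22), so this term is $o(1)$. ∎

### D. Bounded jumps

Proposition 4 lets us open a wide gap in the sizes of the jumps between dimers. We now treat the jumps on the two sides of this gap.

**Lemma 5.** *Suppose that $\Pi'$ is supported on $|t|>t_1(N)$, where $t_1(N)\to\infty$. The ensemble can be coupled with a Poisson process $x_1,x_2,\dots$ of density $\rho$, ordered by modulus, and the dimers can be numbered, so that*
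$$
\Big\|G-\sum_{e\le K}\frac{v_ev_e^T}{x_e-i}\Big\|\to0\quad\text{in probability}.\tag{25}
$$

*Proof.* For $k\in V$ we now have $\mathbb E|h_k|^p\le Ct_1^{p-\mu}$. By (6) and (11), $\|G'h\|\to0$ in probability. So $G[x]$ is asymptotically the direct sum of $G'$ and a single level.

By (18), the Laplace functional $\mathcal L$ of any limit of $\mathcal N$ then satisfies
$$
\frac d{ds}\mathcal L(sf)=-\rho\,\mathcal L(sf)\int fe^{-sf}d\lambda .
$$
Hence $\mathcal N$ converges to the Poisson process.

Put $\zeta_e=v_e^TGv_e$ and
$$
F_e=\|Gv_e-\zeta_ev_e\|^2=\tfrac14-|\zeta_e-i/2|^2.
$$
Since $\int F_e(G[x])dx=\pi(1-1/m)$, Lemma 2 gives $\mathbb E\sum F_e\to0$. The circle $|\zeta-i/2|=1/2$ consists of zero and the numbers $(x-i)^{-1}$ with $x$ real, and $\zeta_e$ is within $2F_e$ of it.

By (11) and (19), the restriction of $G$ to the complement of the $v_e$ tends to zero in norm. The Hoffman–Wielandt inequality now matches the $\zeta_e$ with the eigenvalues of $G$. Equation (8) controls the distant eigenvalues, and Skorokhod's theorem supplies the coupling. ∎

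Fix $t_0$. Let $G^0$ be any random resolvent on a finite coordinate set, with a subset $V$ divided into dimers. Independently, let $W_s$, $0\le s\le1$, be the symmetric matrix in which each pair $j<k$ of $V$ receives jumps at rate $\Pi_0(dt)$. Let $G^{s,r}$ be obtained from $G^0$ by adding $W_s+r1_V$.

Call a sequence of such systems *admissible* if the number of dimers diverges and there is $\ell\to\infty$ for which the following hold, uniformly in $s$ and $|r|\le2\ell$.

- (a) The resolvent $G^{s,r}$ satisfies $\mathbb E\Omega^2\le C$, $\mathbb E|\gamma_V|=o(\ell)$, and $\mathbb E\|G^{s,r}(iL)\|^2\le CL^{p-2}$ for $L\ge1$.
- (b) $\mathbb E\Phi(G^{1,r})-\mathbb E\Phi(G^{1,0})\to0$.
- (c) The resolvent $G^{0,r}$ satisfies (25).

**Proposition 6.** *The quantity $\mathbb E\Phi(G^{1,0})$ has a limit, which is the same for all admissible sequences.*

*Proof.* We follow the common displacement of the levels by letting $r$ move. Let $\kappa=\int t^2\Pi_0(dt)$, and fix a large $L$. Choose $r_0$ independently and uniformly in $[-\ell,\ell]$, and solve
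$$
\dot r_s=\kappa\gamma^L,\qquad\gamma^L=\operatorname{Re}\operatorname{Tr}1_VG^{s,r_s}(iL).
$$
Put $G_s=G^{s,r_s}$.

*Step 1: $r_1$ is almost uniform and independent of the matrix.* The logarithm of the Jacobian $\partial r_s/\partial r_0$ changes at a rate at most $\kappa\|G_s(iL)\|^2$. Fix $\delta\in(0,1)$. Stop the motion when this logarithm has modulus $\delta$, or when $|r_s-r_0|=\delta\ell$.

Before stopping, the conditional density of $r_s$ given $(G^0,W)$ is at most $e^\delta/2\ell$. So (a) bounds the expected time integrals, up to stopping, of $\|G_s(iL)\|^2$, of $\Omega^2$, and of $|\gamma^L|\le|\gamma_V|+C_L\Omega$. By Markov's inequality, the probability of stopping before time one is at most $CL^{p-2}/\delta+o(1)$.

Choose $L$ to make this less than $\delta$. The joint law of $(G^0,W,r_1)$ is then within $C\delta$ in total variation of the law with $r_1$ independent and uniform. By (b),
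$$
|\mathbb E\Phi(G_1)-\mathbb E\Phi(G^{1,0})|\le C\delta+o(1).\tag{26}
$$
Moreover, outside an event of probability $C\delta$, both $\int_0^1\Omega^2ds$ and $\|G_1\|$ are bounded by a constant depending on $\delta$.

*Step 2: the motion is stable, uniformly in the dimension.* Constants may now depend on $t_0$ and $L$. With $g_j=G\delta_j$, a jump $t$ at $jk$ changes $G$ by
$$
\frac{t^2(G_{kk}g_jg_j^T+G_{jj}g_kg_k^T)-t(1+tG_{jk})(g_jg_k^T+g_kg_j^T)}{D_t},\tag{27}
$$
where $D_t=D_t(i)$. The factor $1/D_t$ is bounded, because it is the determinant (23) for the reverse jump.

The parts of $1/D_t$ and of $t(1+tG_{jk})/D_t$ that are even in $t$ have the forms
$$
1+G_{jk}^2R_1+G_{jj}G_{kk}R_2\qquad\text{and}\qquad G_{jk}R_3.
$$
Each $R_i$ is a polynomial in $t,G_{jj},G_{jk},G_{kk}$ divided by $D_tD_{-t}$, so it is bounded and Lipschitz. Between jumps, $\dot G=-\kappa\gamma^LG1_VG$. The total drift is therefore $GXG$, where $X$ is supported on $V\times V$ and
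$$
X_{jk}=-G_{jk}\int R_3\,\Pi_0(dt)\qquad(j\neq k),
$$
$$
X_{jj}=\kappa(\operatorname{Tr}1_VG-\gamma^L-G_{jj})+\sum_{k\ne j}G_{kk}\int t^2(G_{jk}^2R_1+G_{jj}G_{kk}R_2)\,\Pi_0(dt).
$$
The trace has become quadratic in the resolvent:
$$
\operatorname{Tr}1_VG-\gamma^L=i(1-L)\operatorname{Tr}1_VG\,G(iL)+iL\|G(iL)1_V\|^2.
$$

Let $\tilde G_s$ be a second motion driven by the same jumps, and put $\Omega_*=1+\Omega+\tilde\Omega$. The formulas above, (9) and the Cauchy–Schwarz inequality give
$$
\|X\|_{\rm op}\le C\Omega_*,\qquad\|X-\tilde X\|_{\rm op}\le C\Omega_*\|G-\tilde G\|.
$$
So the two drifts differ by at most $C\Omega_*^2\|G-\tilde G\|$.

With $n_j=\|g_j\|+\|\tilde g_j\|$, the two increments (27) differ by at most $C(n_k\|g_j-\tilde g_j\|+n_j\|g_k-\tilde g_k\|)$. The squares of these differences sum to at most $C\Omega_*\|G-\tilde G\|^2$. It follows that
$$
\|G_s-\tilde G_s\|^2\exp\Big(-C\int_0^s\Omega_*^2\Big)\tag{28}
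$$
is a supermartingale, with $C$ independent of the dimension.

*Step 3: comparison.* Given two admissible sequences, use (c) to couple their initial states to the same Poisson process. Identify dimers with the same number, and extend each resolvent by zero to the coordinates it lacks. Jumps involving such coordinates do not affect it, by (27).

Then $\|G_0-\tilde G_0\|\to0$ in probability. By (28), Step 1 and (10), the two values of $\mathbb E\Phi(G_1)$ differ by at most $C\delta+o(1)$. By (26), so do the two values of $\mathbb E\Phi(G^{1,0})$. Since $\delta$ is arbitrary and subsequences of admissible sequences are admissible, the proposition follows. ∎

## IV. Results and discussion

**Theorem.** *Let $1<\mu<3$, let $H$ be the ensemble (4), and let $E/N^{2/(1+\mu)}\to u\in(0,\infty)$.*

1. *The eigenvalues of $H-E$ converge in distribution, in the vague topology, to a stationary point process $\mathcal P$ of density $\rho=u^{-1-\mu}$. It depends only on $u$ and $\Pi$. The spectrum of $H^{RP}_{n,t_0}$ converges to the same process when $n\to\infty$ and then $t_0\to\infty$.*
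2. *For every interval $I$ we have $\operatorname{Var}\mathcal P(I)\le\rho|I|$, and $\operatorname{Var}\mathcal P(I)\sim\rho|I|$ as $|I|\to\infty$.*
3. *Suppose that the entries have no atoms, that is, $\Pi(\mathbb R)=\infty$, as for stable entries. Then $\mathbb E\,\mathcal P(I)(\mathcal P(I)-1)=o(|I|^2)$ as $|I|\to0$.*

*Proof of 1.* First take $G^0=\sum_{e\le n}(d_e-i)^{-1}v_ev_e^T$, where the $d_e$ are the diagonal entries of $H^{RP}_{n,t_0}$, and take $\ell=\ln^2n$. Averaging over $d_e$ bounds the density of levels by $\rho$. Together with $\Omega\le\Omega'+C$, the same averaging gives (a). Condition (c) is immediate.

Translating the Gaussian vector $(d_e)$ by a vector of length $o(n)$ changes its law by $o(1)$ in total variation. This proves (b). It also shows that the jumps inside dimers can be ignored, so that $G^{1,0}$ has asymptotically the spectrum of $H^{RP}_{n,t_0}$. By Proposition 6, $\mathbb E\Phi$ for this matrix tends to a limit $\Phi_{t_0}$.

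Now take the Lévy matrix. From the pairs in $V$, delete the jumps with $|t|\le1/t_0$ or $t_0<|t|\le t_1$. By Proposition 4, for every fixed $t_1$ this changes $\mathbb E\Phi$ by at most $\beta(t_0)+o(1)$, where
$$
\beta(t_0)=C\int_{|t|\le1/t_0}t^2\,\Pi(dt)+C\int_{|t|>t_0}|t|^p\,\Pi(dt).
$$
The same is therefore true if $t_1=t_1(N)$ diverges slowly enough.

The resulting ensemble is obtained by adding $W_1$ to an ensemble as in Lemma 5. It is admissible: (a) follows from Lemma 1 and (8), (b) from Lemma 3, and (c) from Lemma 5. Thus, for the original matrix,
$$
\limsup_{N\to\infty}|\mathbb E\Phi-\Phi_{t_0}|\le\beta(t_0).
$$
Since $p<\mu$, we have $\beta(t_0)\to0$. Hence $\mathbb E\Phi$ and $\Phi_{t_0}$ converge to a common limit.

This limit does not depend on the graphs on which we conditioned. The criterion at the end of Section II now gives both convergence statements. Replacing $E$ by $E+x$ leaves the limit unchanged, so $\mathcal P$ is stationary. Its density is $\rho$, by (18) with $\tilde f=0$ and the bound $\mathbb E\Omega^2\le C$.

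*Proof of 2.* Almost surely $\mathcal P$ has no point at the ends of $I=(y_1,y_2)$. So (18) extends to $f=1_I$ and to bounded functions of the number of levels in $I$. The variables $\mathcal N^\lambda(I)\le\mathcal N'(I)+1$ are bounded in $L^2$, and we obtain
$$
\mathbb E\,\mathcal P(I)^2=\lim_N\rho\int_I\mathbb E\,\mathcal N^\lambda(I)\,d\lambda.\tag{29}
$$
Counting negative eigenvalues with the Schur complement gives
$$
\mathcal N^\lambda(I)=\mathcal N'(I)+1\{w(y_2)>w(\lambda)\}-1\{w(y_1)>w(\lambda)\}.
$$
Therefore
$$
\operatorname{Var}\mathcal P(I)=\lim_N\rho\int_I\big[\mathbb P(w(y_2)>w(\lambda))-\mathbb P(w(y_1)>w(\lambda))\big]d\lambda\le\rho|I|.\tag{30}
$$

Let $\lambda_n,\psi_n$ be the eigenvalues and eigenvectors of $H'-E$, and put $c_n=h^T\psi_n$. Then
$$
\frac{w(y)-w(\lambda)}{y-\lambda}=1+\sum_n\frac{c_n^2}{(\lambda_n-y)(\lambda_n-\lambda)}.\tag{31}
$$
With $\eta=|y-\lambda|$, the modulus of the sum is at most
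$$
C\|G'(\lambda+i\eta)h\|\,\big(\|G'(\lambda)h\|+\|G'(y)h\|\big).
$$
By (6) and Lemma 1, the first norm has $p$th moment at most $C\eta^{1-p}+o(1)$.

The other two norms are tight as $N\to\infty$, with bounds independent of $y$ and $\lambda$. Indeed, $\|G'(y)h\|\le(1+1/\delta)\|G'(y+i)h\|$ unless a level lies within $\delta$ of $y$, and this has probability at most $2\rho\delta+o(1)$.

Hence (31) is positive with probability close to one when $\eta$ is large. The integrand in (30) is then close to one away from the ends of $I$, which proves the asymptotics.

*Proof of 3.* Call $\lambda_n\in[0,2]$ *good* if $|c_n|\ge\delta$, no other level lies within $\delta$ of it, and $\|G'h\|\le1/\delta$. Let $n(\delta)$ be the upper limit, as $N\to\infty$, of the expected number of levels in $[0,2]$ that are not good. We claim that $n(\delta)\to0$ as $\delta\to0$.

Close pairs are rare, because part 2 gives $\mathbb E\,\mathcal P(I)(\mathcal P(I)-1)\le\rho^2|I|^2$. The norm $\|G'h\|$ is tight, and the level counts are bounded in $L^2$.

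For the condition on $c_n$, condition on $H'$. Each entry of $b$ contains, as an independent summand, the sum of its jumps of modulus at most one. This summand has a fixed law with no atoms and with finite moments. If some coordinate of $\psi_n$ exceeds $\sqrt\delta$ in modulus, the absence of atoms makes $\mathbb P(|c_n|<\delta)$ small. Otherwise the Berry–Esseen theorem does. This proves the claim.

Suppose that $I\subset[0,2]$ contains a good level and that $|I|$ is small enough in terms of $\delta$. For $y,\lambda\in I$, the expression (31) is positive if that level is not between them. If it is between them, (31) is at most $C_\delta-\delta^2/|I|^2<0$. Thus $\mathcal N^\lambda(I)=1$.

In all cases, then, $\mathcal N^\lambda(I)-1$ is at most the number of levels of $\mathcal N'$ in $I$ that are not good. Cover $[0,1]$ by disjoint translates of $I$, and use (29) and stationarity. This gives
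$$
\mathbb E\,\mathcal P(I)(\mathcal P(I)-1)\le\rho\,n(\delta)|I|^2
$$
for all sufficiently small $|I|$. Letting $\delta\to0$ completes the proof. ∎

Thus a well-defined CB limit exists for the density $u^{-1-\mu}$, for every $1<\mu<3$. For stable entries it is neither Poisson, by part 3, nor Wigner–Dyson, by part 2. It is critical in the sense of Section I.

It differs from the critical ensembles of [2,3,5] in two ways. First, a determinantal process with a translation invariant Hermitian kernel $K$ and unit density has level compressibility $1-\int|K|^2<1$. The compressibility of $\mathcal P$ is exactly one, so neither (1) nor any other such kernel describes it. Second, critical ensembles are associated with multifractal eigenvectors [3]. Here an eigenvector with eigenvalue $E+\lambda$ satisfies $\sum_k|\psi(k)|^p\le(1+\lambda^2)^{p/2}\Gamma$. By Lemma 1, for bounded $\lambda$ almost all its weight lies, with high probability, on a bounded number of sites.

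We have not found a closed form for the correlation functions of $\mathcal P$, and we have not studied the limits $u\to0$ and $u\to\infty$. The theorem concerns only the exponent (3) and infinitely divisible entries. For $\mu\le1$, the range emphasized in [5], the scale (3) no longer lies beyond the bulk, and the present argument does not apply.
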